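\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\asym}{asym}

\title{Approximate Consensus in Almost Bidirectional Networks:\\
The Cost of One Link Fault for Classical Averaging Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the polynomial convergence time of averaging algorithms in bidirectional networks survives a few lost messages.
It does not, even on a fixed path with one lost message per round.
Suppose that at most $f$ links of a path of $n$ processes fail in each round, $1\le f\le n$, and that the communication graphs remain rooted.
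We prove that the equal neighbor algorithm, and the fixed weight algorithm with any constant common weight at most $1/3$, then need $\exp\big(\Theta(\sqrt{fn})\big)\log\frac1\varepsilon$ rounds in the worst case to reach precision~$\varepsilon\le1/2$.
The lower bound also holds for the midpoint algorithm, and it persists when only one round in $B$ is faulty, for every constant~$B$.
For the first two algorithms and $f=1$, the transition from stretched exponential to nearly quadratic time occurs at $B=\Theta(\log n)$.

Up to a polynomial factor, the upper bound holds in all rooted dynamic networks with at most $f\le n$ unidirectional links per round, provided that all links carry the same inverse polynomial weight and each process keeps a constant weight for its own value.
\end{abstract}

\section{Introduction}

In the approximate consensus problem, processes start with real values and must decide on values that lie in the initial range and within $\varepsilon$ of one another.
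The simplest solutions are \emph{averaging algorithms}, in which a process repeatedly replaces its value by a weighted average of those it hears.
They are used for clock synchronization, sensor fusion, and the coordination of vehicles, largely because they keep working when messages are lost.

Charron-Bost, F\"ugger, and Nowak~\cite{CFN15} gave a precise form to this robustness.
They showed that approximate consensus is solvable in a network model exactly when all its communication graphs are rooted, and that averaging algorithms then solve it.
With $n$ processes and positive weights at least $\varrho$, their general time bound is $O\big(n\varrho^{-n}\log\frac1\varepsilon\big)$.
When all graphs are bidirectional and connected, fixed weight algorithms need only $O\big(\frac{n^2}{\varrho}\log\frac1\varepsilon\big)$ rounds~\cite{NOOT09,Cha11}.

In discussing the second bound, the authors of~\cite[Section~4.1]{CFN15} point to networks that are bidirectional only most of the time.
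Their example is a bidirectional tree from which a link is removed: averaging tolerates the removal, while a faster algorithm for exact consensus does not.
The only time bound they have for such networks, however, is the exponential one.
In this paper we determine how far it can be improved.

\subsection{Almost bidirectional networks}

We consider two ways in which a network may be close to bidirectional.
In the first, the topology changes arbitrarily, but few links are present without their reverse link.
Our general upper bound is proved in this setting.

The second is a very special case of the first.
The topology is a fixed bidirectional path, and at most $f$ messages are lost in a round, as in the link fault model of Santoro and Widmayer~\cite{SW89}.
We may further require that only one round in $B$ be faulty.
Our main lower bound is proved in this setting.
For $f=1$, every communication graph differs from the path by at most one link.

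\subsection{Contribution}

Our results are as follows.

(i) The main result is a lower bound on the path for a class of algorithms that contains the equal neighbor algorithm and the fixed weight algorithms with a common weight.
It also applies to the midpoint algorithm.
For an absolute constant $C$, all $n\ge C^B$, and $1\le f\le n$, we construct a periodic fault pattern with rooted graphs that forces at least $\exp\big(C^{-B}\sqrt{fn}\big)\log\frac1\varepsilon$ rounds (Theorem~\ref{thm:lower}).
Thus the loss of one message in the whole network every hundredth round suffices to make the convergence time $\exp(\Omega(\sqrt n))$.
The result is asymptotic, and our constant $C$ is very large.

(ii) We prove a matching upper bound for rooted dynamic networks in terms of the asymmetry of the weight matrices (Theorem~\ref{thm:upper}).
With a common weight $\varrho$, self-weights bounded below by a constant, and at most $f\le n$ unidirectional links in each block of $B$ rounds, it reads
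$O\big(B+\frac{n^2}{\varrho}\big)\exp\big(O(\sqrt{fn/B})\big)\log\frac1\varepsilon$.
For $f=0$ and $B=1$ this is the known polynomial bound.
Together with (i), it shows that for constant $B$ the exponent on the path is $\Theta(\sqrt{fn})$ for the equal neighbor algorithm and for a common fixed weight at most $1/3$ (Corollary~\ref{cor:tight}).

(iii) We determine, up to constant factors, how rare a single deviation must be for the time to remain polynomial when the weights are constant.
For one lost link on the path, and the two algorithms just mentioned, the critical spacing is $B=\Theta(\log n)$ (Corollary~\ref{cor:threshold}).
For one additional unidirectional link on the path and a common fixed weight at most $1/4$, it is $B=\Theta(n/\log^2n)$ (Section~\ref{sec:extra}).

\subsection{Related work}

The classical polynomial bounds in dynamic networks assume that all weight matrices have the same Perron vector.
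This covers the doubly stochastic matrices of Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis~\cite{NOOT09}, the reversible systems of Chazelle~\cite{Cha11}, and the equal neighbor algorithm with constant degrees~\cite{OT13}.
Charron-Bost~\cite{CB20} unifies these results and extends them to small variations of a positive Perron vector.
None of them applies to a path with a lost link, where the Perron vector vanishes on one side of the fault.

The known exponential lower bounds use large deviations from symmetry.
The butterfly graph analyzed in~\cite{CFN15}, an example due to Olshevsky and Tsitsiklis, has $\Theta(n)$ unidirectional links.
The bidirectional examples of Avin, Kouck\'y, and Lotker~\cite{AKL08} and of Olshevsky and Tsitsiklis~\cite{OT13} change $\Theta(n)$ links in every round.
For the path with one link fault per round, the best earlier bounds we know of are $\Omega(n^2\log\frac1\varepsilon)$, which holds without faults~\cite{OT10}, and the exponential upper bound above.
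Fagnani and Zampieri~\cite{FZ09} study independent random losses, and Etesami~\cite{Ete20} studies the permanent removal of undirected edges.

Our lower bounds concern specific averaging algorithms and not the problem itself.
If processes know $n$, count rounds, and send two values, then $O(n\log\frac1\varepsilon)$ rounds suffice in all rooted networks~\cite{CFN16}, and this is optimal when all rooted graphs may occur~\cite{FNS21}.

Several ideas in our proofs come from elsewhere.
We pass from values to their differences, which is an instance of Siegmund's duality~\cite{Sie76}.
That a traveling perturbation can transport a diffusing particle is familiar from Brownian motors~\cite{Rei02}.
Amir, Benjamini, Gurel-Gurevich, and Kozma~\cite[Example~3.5]{ABGK} use this effect to make a random walk transient by perturbing a positive fraction of the edges.
The new point here is that one perturbation at a time can be amplified without bound, and then used with optimal efficiency.
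The logarithmic potential in our upper bound is in the spirit of Nash's estimates for parabolic equations~\cite{Nas58}.

\section{Averaging algorithms and link faults}

We use the round-based model of~\cite{CFN15}, with processes $[n]=\{1,\dots,n\}$.
The communication graph $G(k)$ of round $k\ge1$ contains the link $(q,p)$ if $p$ hears $q$ in that round, and it contains all self-loops.
It is \emph{rooted} if some process, called a root, has a directed path to every process.
A link $(q,p)$ is \emph{unidirectional} if $(p,q)$ is absent.
A sequence of communication graphs is a \emph{communication pattern}.

\subsection{Convergence time}

An execution of an averaging algorithm has the form $x(k)=W(k)\,x(k-1)$, where $x(0)\in[0,1]^n$ and $W(k)$ is a stochastic matrix with $W_{pq}(k)>0$ exactly when $(q,p)$ is a link of $G(k)$.
The range $\delta(x)=\max_px_p-\min_px_p$ does not increase along an execution.

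Given an algorithm and a set of communication patterns, the \emph{convergence time} $\CT(\varepsilon)$ is the least $k$ such that $\delta(x(k))\le\varepsilon$ in all executions.
It is the earliest round that can serve as the decision round in the sense of~\cite{CFN15}.
Throughout the paper, $0<\varepsilon\le1/2$ and logarithms are natural.

In the \emph{equal neighbor} algorithm, a process takes the mean of the values it hears.
In the \emph{fixed weight} algorithm with common weight $a$, it gives weight $a$ to each other process it hears and the remaining weight to itself.
In the \emph{midpoint} algorithm~\cite{CFN16}, it takes the mean of the smallest and the largest value it hears.

\subsection{The path with link faults}\label{sec:path}

The \emph{path} has the links $(p,p+1)$ and $(p+1,p)$ for $p\in[n-1]$, besides the self-loops.
For positive integers $f$ and $B$, let $\mathcal P(n,f,B)$ be the set of communication patterns such that every graph is rooted and is obtained from the path by removing at most $f$ links, and links are removed only in rounds that are multiples of~$B$.
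For $f=1$ rootedness is automatic.

Let $0<a\le b\le1/2$.
In the \emph{$(a,b)$-algorithm}, a process that hears two neighbors gives weight $a$ to each, and a process that hears one neighbor gives it weight~$b$.
The remaining weight goes to its own value; we allow it to be zero when $a=1/2$.
On the path, the equal neighbor algorithm is the $(\frac13,\frac12)$-algorithm and the fixed weight algorithm is the $(a,a)$-algorithm.

Let $w_p^-$ and $w_p^+$ be the weights that $p$ gives to $p-1$ and $p+1$ in round $k$.
The differences $\Delta_i=x_{i+1}-x_i$, for $i\in[n-1]$, satisfy
\begin{equation}\label{eq:gaps}
\Delta_i(k)=(1-w_i^+-w_{i+1}^-)\,\Delta_i(k-1)+w_{i+1}^+\,\Delta_{i+1}(k-1)+w_i^-\,\Delta_{i-1}(k-1)\,,
\end{equation}
where the terms with $\Delta_0$ and $\Delta_n$ are omitted.
This is the evolution of the distribution of a \emph{particle} on $[n-1]$.
From site $i$, it moves left with probability $w_i^+$, moves right with probability $w_{i+1}^-$, and otherwise stays.
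It is killed when it leaves $[n-1]$.
Hence we have the following.

\begin{prop}\label{prop:dual}
If $x_p(0)=0$ for $p\le i$ and $x_p(0)=1$ for $p>i$, then every vector $x(k)$ is nondecreasing, and $\delta(x(k))$ is the probability that the particle started at $i$ survives $k$ rounds.
\end{prop}

From these initial values, the midpoint algorithm therefore coincides with the $(\frac12,\frac12)$-algorithm.
Observe that the loss of the link $(i+1,i)$ forbids the particle to move left from~$i$.

We also use an \emph{extended particle}, which moves on $\IZ$ and is never killed.
It is obtained by replacing $w_1^+$ and $w_n^-$ by $\min(w_1^+,a)$ and $\min(w_n^-,a)$, and by setting all undefined weights to~$a$.
The two particles have the same transitions from the sites $2,\dots,n-2$.
Between sites of $[n-1]$, each transition probability of the killed particle is at most that of the extended one.

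\section{Time complexity in almost bidirectional networks}

In this section the topology is arbitrary.
We first bound the convergence time in terms of the \emph{asymmetry}
$$\asym(W)=\sum_{p<q}|W_{pq}-W_{qp}|$$
of the weight matrices.
We then show by a simple example that the dependence on the frequency of asymmetric rounds is optimal.
For the fixed weight algorithm, $\asym(W(k))$ is $a$ times the number of unidirectional links of $G(k)$.

\subsection{An upper bound}

For a positive vector $y$, let $H(y)=\sum_p\log y_p$.
A symmetric stochastic matrix cannot decrease~$H$.
The next lemma bounds both the loss caused by asymmetry and the gain caused by a path from a large value to a small one.

\begin{lem}\label{lem:log}
Let $W$ be a stochastic matrix with positive entries at least $\varrho$ and diagonal entries at least $\sigma>0$.
If its communication graph has a directed path from $u$ to $v$, then for every positive vector $y$ and every $\theta\in[0,1]$,
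$$H(Wy)\ \ge\ H(y)+\varrho\,\theta\log\frac{y_u}{y_v}-2n\varrho\,\theta^2-\asym(W)\log\frac e\sigma\,.$$
\end{lem}

\begin{proof}
Let $M$ be the symmetric stochastic matrix with $M_{pq}=\min(W_{pq},W_{qp})$ for $p\ne q$.
Then $M_{pp}=W_{pp}+\alpha_p$, where $\alpha_p=\sum_{q\ne p}(W_{pq}-M_{pq})$, and $\sum_p\alpha_p=\asym(W)$.

Take a simple path $u=p_0,\dots,p_m=v$.
For each $i\in[m]$, move weight $\varrho\theta$ in row $p_i$ of $M$ from column $p_i$ to column $p_{i-1}$.
Since $M_{pp}\ge\varrho$, this gives a stochastic matrix $P$, and $P_{pq}=0$ whenever $W_{pq}=0$.
The column sums, all equal to $1$ in $M$, change by $+\varrho\theta$ at $u$ and by $-\varrho\theta$ at~$v$.

Let $\psi(s,w)=s\log(s/w)-s+w$.
By the concavity of the logarithm,
$$\log(Wy)_p\ \ge\ \sum_qP_{pq}\log y_q-\sum_{q:\,W_{pq}>0}\psi(P_{pq},W_{pq})\,.$$
Summed over $p$, the first term gives $H(y)+\varrho\theta\log(y_u/y_v)$.
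For the second we use three inequalities: $\psi(s,w)\le(s-w)^2/w$ always, $\psi(s,w)\le w-s$ if $s\le w$, and $\psi(s,w)\le(s-w)\log(s/w)$ if $s\ge w$.

An off-diagonal entry with $P_{pq}\le W_{pq}$ contributes at most $W_{pq}-M_{pq}$.
A diagonal entry with $P_{pp}\ge W_{pp}$ contributes at most $\alpha_p\log(1/\sigma)$.
Any other entry is one of the at most $2n$ entries modified along the path, and it differs from the entry of $W$ by at most $\varrho\theta$.
It thus contributes at most $\varrho\theta^2$.
Adding up these contributions proves the lemma.
\end{proof}

\begin{thm}\label{thm:upper}
Suppose that in all executions the graphs are rooted, the positive weights are at least~$\varrho$, the self-weights are at least $\sigma>0$, and
$\sum_{k=jB+1}^{(j+1)B}\asym(W(k))\le\varrho f$ for every $j\ge0$.
Let
$$\Phi=\frac fB\log\frac e\sigma\qquad\text{and}\qquad D=5\max\big(1,\sqrt{\Phi n},\Phi\big)\,.$$
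Then
$\CT(\varepsilon)\le\big(B+\frac{6n^2}{\varrho}\big)\big\lceil4e^D\log\frac1\varepsilon\big\rceil$.
\end{thm}

\begin{proof}
Let $\eta=e^{-D}/4$, and let $K$ be the least multiple of $B$ that exceeds $6n^2/\varrho$.
It suffices to show that $\delta(x(K))\le(1-\eta)\,\delta(x(0))$, since the same argument applies to each later block of $K$ rounds.
After an affine change of the values, $x(0)$ has minimum $0$ and maximum $1$.
Assume that $\delta(x(K))>1-\eta$.
Then every $x(k)$ with $k\le K$ has an entry below $\eta$ and an entry above $1-\eta$.

The vectors $y=x+\eta\one$ and $z=(1+\eta)\one-x$ are positive and follow the same recurrence as~$x$.
Put $\theta=\min\big(1,\max(1/n,\sqrt{\Phi/n})\big)$.
Then $n\theta^2\le\theta D/5$ and $\Phi\le\theta D/5$.

Let $u$ be a root of $G(k)$.
If $x_u(k-1)\ge1/2$, then $y_u/y_v\ge1/(4\eta)=e^D$ at time $k-1$ for some~$v$.
We apply Lemma~\ref{lem:log} to $y$ with parameter $\theta$, and to $z$ with parameter $0$.
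If $x_u(k-1)<1/2$, we exchange the roles of $y$ and $z$.
Summing over $k\le K$, we find that $H(y)+H(z)$ increases by at least
$$K\varrho\,(\theta D-2n\theta^2-2\Phi)\ \ge\ \frac{K\varrho\,\theta D}5\ >\ \frac{6nD}5\,.$$
On the other hand, each product $y_pz_p$ always lies in $[\eta,1/2]$.
The increase is therefore at most $n(D+\log2)\le6nD/5$, a contradiction.
\end{proof}

\subsection{One additional link}\label{sec:extra}

The next example spreads the unidirectional links of a butterfly-like graph~\cite{CFN15} over time.

\begin{prop}\label{prop:extra}
Let $n\ge6$ be even.
Consider the patterns in which each graph is the path, with at most one additional link in rounds that are multiples of $B$.
The fixed weight algorithm with $a\le1/4$ satisfies $\CT(1/2)\ge\frac1{10}\exp\big(\frac14\sqrt{n/B}\big)-2$.
\end{prop}

\begin{proof}
Let $m=n/2$, and start with value $0$ at the processes $p\le m$ and value $1$ elsewhere.
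In each round that is a multiple of $B$, choose $p\in\{3,\dots,n-2\}$ uniformly and independently.
Add the link $(1,p)$ if $p\le m$, and the link $(n,p)$ otherwise.
The expected vector $\bar x(k)$ evolves according to the expected weight matrices.

Put $\lambda=1/(2\sqrt{nB})$, $V(p)=\cosh(\lambda(p-\frac12))$, $\gamma=1+2a(\cosh\lambda-1)$, and $\beta=a/(n-4)$.
Then $\gamma^B\le e^{2aB\lambda^2}=e^{a/(2n)}$.
At a process $p<m$, the matrix of the path maps $V$ to $\gamma V(p)$, and the expected matrix of a round with an additional link maps $V$ to at most $(\gamma-\beta)V(p)+\beta V(2)$.
Moreover $\gamma^{B-1}(\gamma-\beta)\le\gamma^B(1-\frac a{2n})\le1$ and $\gamma^{B-1}\beta V(2)\le1$.
By induction on $k$,
$$V(m)\,\bar x_p(k)\le\gamma^{\,k\bmod B}\,V(p)+k\qquad\text{for all }p\le m\,,$$
the case $p=m$ being trivial.
Hence $\bar x_1(k)\le(k+2)/V(m)$, and by symmetry the same bound holds for $1-\bar x_n(k)$.
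So if $k+2<V(m)/4$, some pattern has $\delta(x(k))>1/2$.
Finally $V(m)\ge\frac25\exp(\frac14\sqrt{n/B})$.
\end{proof}

Theorem~\ref{thm:upper} applies to these patterns with $f=1$, $\varrho=a$, and $\sigma=1/4$.
For constant $a$ and $B\le n$, their convergence time is thus polynomial in $n$ if and only if $B=\Omega(n/\log^2n)$.

\section{Stretched exponential time on the path}

The links added in Proposition~\ref{prop:extra} join distant processes.
A lost message on the path has only a local effect, and yet we show that it is as harmful when $B$ is constant.

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ with the following property.
Let $0<a\le b\le1/2$, $B\ge1$, $n\ge C^B$, and $1\le f\le n$.
Then the convergence time of the $(a,b)$-algorithm in $\mathcal P(n,f,B)$ satisfies
$$\CT(\varepsilon)\ \ge\ \frac1a\,\exp\big(C^{-B}\sqrt{fn}\big)\,\log\frac1\varepsilon\,.$$
The bound is witnessed by one periodic pattern and one vector of initial values in $\{0,1\}$, for all $\varepsilon\le1/2$.
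It also holds for the midpoint algorithm, with $a=1/2$.
\end{thm}

By Proposition~\ref{prop:dual}, we must keep the particle away from the ends of the path without knowing where it is.
A fault blocks a left move, and so leaves an excess of probability on its right.
Later faults that follow this excess meet the particle more often.
In Section~\ref{sec:pumps} we repeat this gain on $O(B)$ scales, until the resulting drift dominates diffusion.
In Section~\ref{sec:sweeps} we make the failure probability of the transport exponentially small, at a bounded loss of efficiency.
Section~\ref{sec:confine} completes the proof.

\subsection{Random walks with gates}

Fix $a$ and $B$.
No constant in this section depends on them.
Let $\xi_1,\xi_2,\dots$ be independent, equal to $1$ and to $-1$ with probability $a$ each, and to $0$ otherwise.
Let $Z_t=\xi_1+\dots+\xi_t$ and $Z_t^*=\max_{u\le t}|Z_u|$.
For $0\le\lambda\le2$ we have $\cosh\lambda-1\le\lambda^2$, so Doob's inequality gives
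\begin{equation}\label{eq:tail}
\E\,e^{\pm\lambda Z_t}\le e^{2a\lambda^2t}\qquad\text{and}\qquad\PP(Z^*_t\ge h)\le2e^{-\lambda h+2a\lambda^2t}\,.
\end{equation}

A \emph{schedule} of duration $T$, a multiple of $B$, is a sequence of finite sets $\Gamma_1,\dots,\Gamma_T\subset\IZ$ of \emph{gates}, with $\Gamma_t$ empty unless $B$ divides $t$.
It is \emph{simple} if each $\Gamma_t$ has at most one element.
The gates may be random, independently of the $\xi_t$, but the duration is not.
The \emph{walk} under a schedule is defined by
$$X_t=\begin{cases}X_{t-1}&\text{if }X_{t-1}\in\Gamma_t\text{ and }\xi_t=-1\,,\\X_{t-1}+\xi_t&\text{otherwise.}\end{cases}$$
We write $\PP_i$ and $\E_i$ when $X_0=i$.
Clearly $X_t-X_u\ge Z_t-Z_u$ for $u\le t$.
An immediate induction shows that the walk is \emph{monotone}: for the same $\xi_t$, increasing $X_0$ or adding gates does not decrease any~$X_t$.

\subsection{Pumps}\label{sec:pumps}

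We fix a smooth probability density $g$ on $\IR$, supported in $[0,1]$, with $g\ge1$ on $[\frac18,\frac78]$.
We also fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac18,\infty)$, and an integer
$$S\ge\max\big(10^6,\ 2e^{10}\|\chi''\|_\infty\big)\,.$$
We begin with the continuous form of the gain obtained by moving a drift to the right.

\begin{lem}\label{lem:pde}
There is an integer $\tau\ge1$ such that for every $s\in[0,S]$, the equation
\begin{equation}\label{eq:pde}
\partial_tu+\partial_y^2u+s\,g(y-t)\,\partial_yu=-g(y-t)\,,\qquad u(\tau,\cdot)=0\,,
\end{equation}
has a solution on $[0,\tau]\times\IR$ with
$$\int_0^\tau\!\!\int_\IR g(y-t)\,\partial_yu(t,y)\,dy\,dt\ \ge\ \frac\tau6\,.$$
Its partial derivatives up to order three are bounded uniformly in $s$.
\end{lem}

\begin{proof}
Let $Y$ be the diffusion with generator $\mathcal L\varphi=\varphi''+(sg-1)\varphi'$, and let $h_v(y)=\E_y\int_0^vg(Y_t)\,dt$.
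Then $\partial_vh_v=\mathcal Lh_v+g$, so $u(t,y)=h_{\tau-t}(y-t)$ solves~\eqref{eq:pde}.
The bounds on the derivatives are standard: since $g$ is smooth with compact support, one can differentiate $Y$ with respect to its starting point, and the equation then controls the derivatives in~$t$.

Define
$$q(y)=\int_y^\infty g(z)\exp\Big(\int_y^z(sg-1)\Big)\,dz\qquad\text{and}\qquad h(y)=\int_{-\infty}^yq\,.$$
We have $q=0$ on $[1,\infty)$ and $0\le q(y)\le e^S\min(1,e^y)$.
Hence $0\le h(y)\le2e^S\min(1,e^y)$.
Differentiation gives $\mathcal Lh=-g$, and so $h(y)-h_v(y)=\E_y\,h(Y_v)$ by It\^o's formula.

By the comparison theorem for one-dimensional diffusions~\cite[Section~5.2]{KS91}, for $y\le1$ and $s\le S$ the process $Y$ stays below the one with $y=1$ and $s=S$.
The latter has drift $-1$ outside $[0,1]$, so it tends to $-\infty$ almost surely.
Thus $h_v\to h$ as $v\to\infty$, uniformly in $y\in[0,1]$ and $s\in[0,S]$.
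It follows that $\int gh_v'=-\int g'h_v$ converges, uniformly in $s$, to
$$\int gq=\iint_{y<z}g(y)\,g(z)\exp\Big(\int_y^z(sg-1)\Big)\,dy\,dz\ \ge\ \frac1{2e}\ >\ \frac16\,.$$
The integral in the statement equals $\int_0^\tau(\int gh_v')\,dv$, so any large $\tau$ will do.
\end{proof}

Fix this $\tau$ and let $\Lambda=4\tau$.
A \emph{pump of scale $r\ge1$ and strength $s>0$} is a simple schedule whose duration satisfies $aT=r^2$, whose gates lie in $[-\Lambda r,\Lambda r]$, and such that
$$\sum_{i\in\IZ}\big(\E_iX_T-i\big)=s\,r^2\,.$$
The left-hand side is the expected number of blocked moves when one walk starts from every site.
The strength can be lowered to any smaller positive value by using the pump with a suitable probability and no gates otherwise.

Let $K$ be a positive integer, $R=Kr$, and $c\in\IR$.
To \emph{spread a pump at $c$} is to translate all its gates by $V=\lfloor R(c+U)\rfloor$, where $U$ is an independent variable with density~$g$.
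Let $P_c(i,j)=\PP_i(X_T=j)$ be the kernel of the spread pump, and let $d_c(i)=\E_iX_T-i$.
With $\one$ the counting measure on $\IZ$, the signed measure $\nu_c=\one P_c-\one$ has finite support.
We write $\langle\nu,\varphi\rangle=\sum_i\nu(i)\varphi(i)$.

On the scale $R$, a spread pump acts like the drift $s\,g(y-c)$.
It will be essential that the errors in (a) and (b) below are proportional to~$s$.

\begin{lem}\label{lem:spread}
Let $s\le S$, and let $u(t,y)$ have bounded partial derivatives of orders one to three.
Then, with implied constants that depend only on these bounds:
\begin{itemize}
\item[(a)] $\sum_id_c(i)=sr^2$ and $d_c(i)=sRK^{-2}\big(g(i/R-c)+O(1/K)\big)$;
\item[(b)] $\|\nu_c\|_1=O(sRK^{-2})$ and
$\langle\nu_c,u(t,\cdot/R)\rangle=sRK^{-2}\big(\int g(y-c)\,\partial_yu(t,y)\,dy+O(1/K)\big)$;
\item[(c)] for $y=i/R$,
$$\E_i\,u(t+K^{-2},X_T/R)-u(t,y)=K^{-2}\big(\partial_tu+\partial_y^2u+s\,g(y-c)\,\partial_yu\big)(t,y)+O(K^{-3})\,.$$
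\end{itemize}
\end{lem}

\begin{proof}
First consider one realization of the pump, without translation.
Let $A_t$ be the kernel of round $t$, and let $F$ be the symmetric kernel of a round without gates.
If round $t$ has the gate $\gamma_t$, then the only nonzero row of $A_t-F$ is row $\gamma_t$, which equals $a(1_{\gamma_t}-1_{\gamma_t-1})$.
We have the two telescoping expansions
$$A_1\cdots A_T-F^T=\sum_tF^{t-1}(A_t-F)A_{t+1}\cdots A_T=\sum_tA_1\cdots A_{t-1}(A_t-F)F^{T-t}\,,$$
where $F^T$ is the $T$-th power of $F$.

Apply the first expansion to the function $i\mapsto i$.
By monotonicity, each $A_t$ preserves nondecreasing functions.
Hence $\E_iX_T-i=\sum_tc_tF^{t-1}(\gamma_t,i)$ with coefficients $c_t\ge0$.
Applying the second expansion to the measure $\one$ gives
$$\one A_1\cdots A_T-\one=\sum_tc'_t\,(1_{\gamma_t}-1_{\gamma_t-1})F^{T-t}\,,$$
where $c_t'=a\sum_i\PP_i(X_{t-1}=\gamma_t)$ is the expected number of moves blocked in round $t$.
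Both $\sum_tc_t$ and $\sum_tc_t'$ equal $\sum_i(\E_iX_T-i)$.

Now average over the pump and over $V$.
We obtain integer random variables $Y$ and $Y'$, independent of $V$, such that
$$d_c(i)=sr^2\,\PP(V+Y=i)\qquad\text{and}\qquad\langle\nu_c,\varphi\rangle=sr^2\,\E\big[\varphi(V+Y')-\varphi(V+Y'-1)\big]$$
for every function $\varphi$.
Their laws are mixtures of the laws of $\gamma+Z_t$ with $|\gamma|\le\Lambda r$ and $t\le T$, so $\E|Y|$ and $\E|Y'|$ are $O(r)$.
Note that $sr^2/R=sRK^{-2}$.

Part (a) follows from $\PP(V=v)=R^{-1}\big(g(v/R-c)+O(1/R)\big)$ and the fact that $g$ is Lipschitz.
The first claim of (b) follows from $\sum_v|\PP(V=v)-\PP(V=v+1)|\le\|g'\|_1/R$.
For the second, take $\varphi=u(t,\cdot/R)$; the difference inside the expectation is then $R^{-1}\big(\partial_yu(t,c+U)+O((|Y'|+1)/R)\big)$.

For (c), write $X_T-i=Z_T+N$, where $N$ is the number of blocked moves.
If $N>0$, then the walk reaches a gate before any move is blocked, so $|i-V|\le\Lambda r+Z_T^*$.
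At the time of the last blocked move the walk is at a gate, and therefore $N\le2\Lambda r+2Z_T^*$.
Given the $\xi_t$, the event $|i-V|\le\Lambda r+Z_T^*$ has probability $O((r+Z_T^*)/R)$.
Moreover $\E(Z_T^*)^3=O(r^3)$, by~\eqref{eq:tail} with $\lambda=1/r$.
Since $\E Z_T^2=2r^2$, we get
$$\E_i(X_T-i)^2=2r^2+O(r^2/K)\qquad\text{and}\qquad\E_i|X_T-i|^3=O(r^3)\,.$$
The first moment is given by (a), and Taylor's formula yields (c).
\end{proof}

\begin{lem}\label{lem:amplify}
There is an absolute constant $K$ such that if a pump of scale $r$ and strength $s\le S$ exists, then so does a pump of scale $\sqrt\tau Kr$ and strength $s+s^2/8$.
\end{lem}

\begin{proof}
Let $K\ge2$, $J=\tau K^2$, and $t_j=j/K^2$.
Run $J$ independent copies of the pump one after the other, copy $j$ being spread at $t_j$ for $j=0,\dots,J-1$.
The new duration $JT$ satisfies $aJT=\tau R^2$.
The gates have absolute value at most $\Lambda r+(\tau+1)R\le\Lambda R$.
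So this is a pump of scale $\sqrt\tau R$; let $s'$ be its strength.

Write $\one P_{t_0}\cdots P_{t_{j-1}}=\one+\mu_j$.
Then $\mu_0=0$ and $\mu_{j+1}=\mu_jP_{t_j}+\nu_{t_j}$, so $\|\mu_j\|_1=O(sR)$ for $j\le J$ by Lemma~\ref{lem:spread}(b).
With $g_j(i)=g(i/R-t_j)$, Lemma~\ref{lem:spread}(a) gives
\begin{equation}\label{eq:work}
s'\tau R^2=\sum_{j<J}\langle\one+\mu_j,d_{t_j}\rangle=s\tau R^2+sR\sum_{j<J}K^{-2}\langle\mu_j,g_j\rangle+O(s^2R^2/K)\,.
\end{equation}

Let $u$ be given by Lemma~\ref{lem:pde}, and let $u_j(i)=u(t_j,i/R)$.
By Lemma~\ref{lem:spread}(c) and~\eqref{eq:pde}, we have $P_{t_j}u_{j+1}-u_j=-K^{-2}g_j+O(K^{-3})$ uniformly on $\IZ$.
Since $\mu_0=0$ and $u_J=0$,
$$0=\sum_{j<J}\big(\langle\mu_{j+1},u_{j+1}\rangle-\langle\mu_j,u_j\rangle\big)=\sum_{j<J}\langle\mu_j,P_{t_j}u_{j+1}-u_j\rangle+\sum_{j<J}\langle\nu_{t_j},u_{j+1}\rangle\,.$$
By Lemma~\ref{lem:spread}(b), the last sum is $sR$ times a Riemann sum for the integral in Lemma~\ref{lem:pde}, up to an error $O(sR/K)$.
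Therefore
$$\sum_{j<J}K^{-2}\langle\mu_j,g_j\rangle\ \ge\ sR\,\big(\tau/6-O(1/K)\big)\,.$$
Substituting into~\eqref{eq:work} gives $s'\ge s+s^2\big(\frac16-O(1/K)\big)$, with an absolute implied constant.
We choose $K$ large and lower the strength to $s+s^2/8$.
\end{proof}

\begin{cor}\label{cor:pump}
There is a pump of strength $S$ and scale at most $C_0^B$, where $C_0$ is an absolute constant.
\end{cor}

\begin{proof}
Let $N=\max(1,\lfloor1/(4aB)\rfloor)$.
Take the schedule of duration $8NB$ with a gate at $0$ in the rounds $B,2B,\dots,NB$.
Its scale satisfies $1\le r^2=8aNB\le4B$.
The gate of round $t$ blocks $a\sum_i\PP_i(X_{t-1}=0)$ moves on average.
For the first gate this is~$a$.
If $N\ge2$, then $aNB\le1/4$, so the walk from $0$ stays at $0$ for $NB$ rounds with probability at least $1/2$, and each gate contributes at least $a/2$.
In both cases the strength is at least $(aN/2)/r^2=1/(16B)$, and we lower it to this value.

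As long as $s\le S$, an application of Lemma~\ref{lem:amplify} decreases $1/s$ by $1/(8+s)\ge1/(8+S)$.
Hence the strength reaches $S$ after $O(B)$ applications, each of which multiplies the scale by a constant.
\end{proof}

\subsection{Sweeps}\label{sec:sweeps}

For a positive integer $\ell$, an \emph{$(\ell,D,T)$-sweep} is a deterministic simple schedule of duration $T$, with gates in $[-\ell,2\ell]$, such that
$$\PP_0(X_T<\ell)\le e^{-D}\,,\qquad10\le D\le aT\,,\qquad\text{and}\qquad Q:=\frac{\ell^2}{aTD}\ge10^4\,.$$
In particular $\ell\ge1000$.
The \emph{cost} of the sweep is $aT/(\ell D)$.
Our aim is to construct arbitrarily long sweeps of bounded cost.

\begin{lem}\label{lem:base}
There is a sweep whose length $\ell$ and cost are both $O(C_0^B)$.
\end{lem}

\begin{proof}
Let $K$ be a large multiple of $8S$.
Run $J=5K^2/(8S)$ independent copies of the pump of Corollary~\ref{cor:pump}, all spread at $0$.
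The total duration $T$ satisfies $aT=5R^2/(8S)$.

Let $u(t,y)=\chi(y-\frac18-St)$.
For $0\le t\le5/(8S)$, the derivative $\partial_yu\ge0$ is supported in $[\frac18,\frac78]$, where $g\ge1$.
Hence
$$\partial_tu+\partial_y^2u+Sg\,\partial_yu=S(g-1)\,\partial_yu+\partial_y^2u\ \ge\ -\|\chi''\|_\infty\,.$$
Start the walk at $i=\lceil R/4\rceil$, so that $u(0,i/R)=1$.
Applying Lemma~\ref{lem:spread}(c) to each copy, we get
$$\PP_i(X_T>3R/4)\ \ge\ \E_i\,\chi\Big(\frac{X_T}R-\frac34\Big)\ \ge\ 1-\frac{\|\chi''\|_\infty}S-O(1/K)\ \ge\ 1-e^{-10}$$
for large $K$.
Some realization of the gates achieves at least this probability.
Translate it by $-i$, and put $\ell=\lfloor R/2\rfloor-1$ and $D=10$.

For a large absolute constant $K$, the gates lie in $[-\ell,2\ell]$, and we have $aT\ge10$ and $\ell^2\ge R^2/5$.
Then $Q\ge8S/250\ge10^4$.
The cost is at most $\ell$, and $\ell\le KC_0^B$.
\end{proof}

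\begin{lem}\label{lem:double}
If there is an $(\ell,D,T)$-sweep, then there is an $(\ell',2D-5,16T)$-sweep with
$$8\ell\,\big(1-7/\sqrt Q\big)\le\ell'\le8\ell\qquad\text{and}\qquad Q'\ge\tfrac32Q\,.$$
\end{lem}

\begin{proof}
Let $h=\lceil16\sqrt{aTD}\,\rceil\le17\ell/\sqrt Q$ and $\ell'=8\ell-3h$.
The bounds on $\ell'$ hold, and in particular $\ell'\ge7\ell$.
A \emph{pass} consists of eight consecutive copies of the sweep, translated by $-h,\ \ell-h,\dots,7\ell-h$.
The new schedule consists of two passes.
Its gates lie in $[-\ell-h,9\ell]\subseteq[-\ell',2\ell']$.

Call a pass successful if the walk placed at $-h$ at its beginning, and driven by the $\xi_t$ of that pass, ends at or above $8\ell-h$.
By monotonicity, a pass fails with probability at most $8e^{-D}$.
The two passes are independent.
Moreover~\eqref{eq:tail}, with $\lambda=h/(64aT)\le2$, gives
$$\PP(Z^*_{16T}\ge h)\le2e^{-h^2/(128aT)}\le2e^{-2D}\,.$$

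Suppose that $Z^*_{16T}<h$ and that some pass is successful.
The walk from $0$ is at or above $-h$ when this pass begins, hence at or above $8\ell-h$ when it ends, and it loses at most $2h$ afterwards.
Thus
$$\PP_0(X_{16T}<\ell')\le66e^{-2D}\le e^{-(2D-5)}\,.$$
Finally $10\le2D-5\le16aT$ and $Q'\ge2(1-7/\sqrt Q)^2Q\ge\frac32Q$.
\end{proof}

\begin{prop}\label{prop:sweeps}
There is an absolute constant $C_1\ge1$ such that for every real $x\ge C_1^B$, some sweep has length $x/8<\ell\le x$ and cost at most $C_1^B$.
\end{prop}

\begin{proof}
Start from Lemma~\ref{lem:base} and iterate Lemma~\ref{lem:double}.
Each step multiplies $\ell$ by a factor between $7$ and $8$.
After $j$ steps, $Q_j\ge10^4(3/2)^j$ and $D_j=5+5\cdot2^j$.
The next step multiplies the cost by at most
$$\Big(1-\frac7{\sqrt{Q_j}}\Big)^{-1}\Big(1-\frac5{2D_j}\Big)^{-1}\,.$$
The product of these factors over all $j$ is bounded by an absolute constant.
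\end{proof}

\subsection{Confining the particle}\label{sec:confine}

We now run $f$ sweeps side by side.

\begin{lem}\label{lem:parallel}
Given an $(\ell,D,T)$-sweep and $f\ge1$, let $\lambda=\frac14\sqrt{D/(aT)}$ and $L=\big\lfloor\frac f3\lfloor\frac\ell2\rfloor\big\rfloor\ge f\ell/7$.
There is a deterministic schedule with at most $f$ gates per round, all in $[-\ell,\,2\ell+f\ell/2]$, whose duration $T'$ satisfies $1\le aT'\le2L/\lambda$, and such that
$$\PP_L\big(X_t<3L\text{ for all }t\le T'\big)\le e^{-\lambda L}\,.$$
\end{lem}

\begin{proof}
Note that $\lambda\le1/4$, that $\lambda\ell=D\sqrt Q/4\ge25D$, and hence that $\lambda L\ge3D$.
A \emph{phase} runs simultaneously the translates of the sweep by $j\lfloor\ell/2\rfloor$ for $j=0,\dots,f-1$.
Every $i\in[0,3L)$ lies at most $\ell/2$ to the right of the origin of one of these translates.
By monotonicity, a phase started from $i$ gives $X_T-i\ge\ell/2$ except with probability $e^{-D}$, and it always gives $X_T-i\ge Z_T$.
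The Cauchy--Schwarz inequality and~\eqref{eq:tail} yield
$$\E_i\,e^{-\lambda(X_T-i)}\le e^{-\lambda\ell/2}+e^{-D/2}\,e^{4a\lambda^2T}\le2e^{-D/4}\le e^{-D/8}\,.$$

Run $N=\lceil24\lambda L/D\rceil\le25\lambda L/D$ phases from $X_0=L$.
The sequence $\exp(-\lambda X_{jT}+Dj/8)$, stopped at the first $j$ with $X_{jT}\notin[0,3L)$, is a supermartingale with initial value $e^{-\lambda L}$.
If the walk stays below $3L$, its value at index $N$ is at least $1$, whether or not it was stopped below $0$.
Markov's inequality gives the probability bound.
Finally $1\le aNT\le25\lambda L\cdot aT/D=25L/(16\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $C\ge10C_1$ and use only
$$f'=\min\big(f,\lfloor n/(10C_1^B)\rfloor\big)\ \ge\ \max\big(1,\,f/(20C_1^B)\big)$$
faults per round.
By Proposition~\ref{prop:sweeps}, there is a sweep of cost at most $C_1^B$ with $n/(80f')<\ell\le n/(10f')$.
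Apply Lemma~\ref{lem:parallel} to this sweep and to $f'$.
The bound on the cost means that $\lambda\ge1/(4\sqrt{C_1^B\ell})$, and therefore
\begin{equation}\label{eq:exponent}
\lambda L\ \ge\ \frac{f'\sqrt\ell}{28\,C_1^{B/2}}\ \ge\ \frac{\sqrt{fn}}{1200\,C_1^B}\,.
\end{equation}
Translate the schedule by $z=\ell+2$.
Its gates then lie in $[2,2n/5]$, and $z+3L\le2n/5$.

The communication pattern repeats an \emph{epoch} of $2T'$ rounds.
In the first half of an epoch, we remove the link $(i+1,i)$ whenever the schedule has a gate at $i$.
The second half is the mirror image: we run through the schedule again and remove the link $(n-i,n-i+1)$ for each gate $i$.
All links removed in one round point in the same direction, so an end of the path is a root.
The pattern thus belongs to $\mathcal P(n,f,B)$.

Let $I=[z+2L,\ n-z-2L]$ and $\eta=4e^{-\lambda L/128}$.
We claim that a particle that begins an epoch in $I$ is alive and in $I$ at its end with probability at least $1-\eta$.
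It suffices to show that, with this probability, the extended particle $\tilde X$ stays in $[2,n-2]$ and ends in~$I$.

Drive $\tilde X$ by independent uniform variables $U_t\in[0,1]$: from $i$, it moves left if $U_t<w_i^+$ and right if $U_t>1-w_{i+1}^-$.
Let $\xi_t=-1$ if $U_t<a$, $\xi_t=1$ if $U_t>1-a$, and $\xi_t=0$ otherwise.
This coupling has two properties, together with their mirror images.
\begin{enumerate}
\item Throughout the epoch, a step of $\tilde X$ from a site $i\le n/2$ is at least $\xi_t$.
Indeed $w_i^+\le a\le w_{i+1}^-$ at such sites.
\item During the first half, $\tilde X$ stays at or above the walk under the translated schedule, if it starts so.
Indeed $w_i^+$ is then $0$ at the gates and $a$ elsewhere, and all $w_i^-$ are at least $a$.
So from a common site, the step of $\tilde X$ is at least that of the walk.
From different sites they cannot cross, because all weights are at most $1/2$ and so they never move in opposite directions.
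\end{enumerate}

Consider the following three events.
The first is $Z^*_{2T'}<L/2$.
By~\eqref{eq:tail} with parameter $\lambda/32$, and since $2aT'\le4L/\lambda$, it fails with probability at most $2e^{-\lambda L/128}$.
The second is that the walk started from $z+L$ reaches $z+3L$ during the first half.
The third is its mirror image in the second half.
Each of these two fails with probability at most $e^{-\lambda L}$.
Hence all three hold with probability at least $1-\eta$.

Assume that they hold.
If $\tilde X$ is at or above an integer $y\le n/2$ at some time, then it stays above $y-L$ for the rest of the epoch; this follows from property~1, applied from its most recent visit to~$y$.
With $y=z+2L$, we see that $\tilde X$ stays above $z+L$, and symmetrically below $n-z-L$, during the whole epoch.
By property~2 it is at or above $z+3L$ at some time, so it ends at or above $z+2L$.
Symmetrically it ends at or below $n-z-2L$.
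This proves the claim.

Take the initial values of Proposition~\ref{prop:dual} with $i=\lfloor n/2\rfloor\in I$.
After $j$ epochs the range is at least $(1-\eta)^j$.
If $C$ is large enough and $n\ge C^B$, then~\eqref{eq:exponent} gives $\lambda L/256\ge\max(3,C^{-B}\sqrt{fn})$.
Hence $\eta\le1/6$ and $1/(4\eta)\ge\exp(C^{-B}\sqrt{fn})$.
For $j=\lceil\frac1{2\eta}\log\frac1\varepsilon\rceil-1$ we have
$$(1-\eta)^j\ge e^{-2\eta j}>\varepsilon\qquad\text{and}\qquad j\ge\frac1{4\eta}\log\frac1\varepsilon\,.$$
Since an epoch lasts at least $1/a$ rounds, the bound follows.
The midpoint algorithm has the same execution as the $(\frac12,\frac12)$-algorithm from these initial values.
\end{proof}

Combining the two theorems determines the exponent.

\begin{cor}\label{cor:tight}
Let $a\le1/3$ and $a\le b\le\min(2a,1/2)$.
For fixed $B$, large $n$, and $1\le f\le n$, the convergence time of the $(a,b)$-algorithm in $\mathcal P(n,f,B)$ is
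$$\CT(\varepsilon)=\frac1a\,\exp\big(\Theta(\sqrt{fn})\big)\,\log\frac1\varepsilon\,,$$
with constants that depend only on $B$.
This includes the equal neighbor algorithm and the fixed weight algorithm with $a\le1/3$.
\end{cor}

\begin{proof}
In each round, at most $2f+2$ of the weights $w_p^\pm$ differ from $a$, each by at most $a$.
So $\asym(W(k))\le(2f+2)a$.
Theorem~\ref{thm:upper} applies with blocks of one round, $\varrho=a$, $\sigma=1/3$, and $\Phi\le9f$, which gives $D\le45\sqrt{fn}$.
The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\section{Rare link faults on the path}

The construction of pumps used $O(B)$ scales, and a path of $n$ processes has only $O(\log n)$ of them.
We now show that this limitation is real.

\begin{thm}\label{thm:rare}
There is an absolute constant $C'$ with the following property.
Let $a\le1/3$, $a\le b\le\min(2a,1/2)$, and $B\ge C'f\log(n/a)$.
Then the convergence time of the $(a,b)$-algorithm in $\mathcal P(n,f,B)$ is $O\big((B+\frac{n^2}a)\log\frac n\varepsilon\big)$.
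\end{thm}

\begin{proof}
In a round without faults, the extended particle moves according to the kernel $F$ of the walk~$Z$.
Its Fourier multiplier is $1-4a\sin^2(\omega/2)$.
Since $a\le1/3$, this is at most $1-2a\sin^2(\omega/2)\le e^{-2a\omega^2/\pi^2}$ in absolute value for $|\omega|\le\pi$.
Fourier inversion gives, for $t\ge1$,
$$F^t(i,j)=O\big(1/\sqrt{at}\big)\qquad\text{and}\qquad|F^t(i,j)-F^t(i+1,j)|=O\big(1/(at)\big)\,.$$

Start the extended particle at any site, and let $m_j$ be the largest probability of a site at time $jB-1$.
In round $jB$, at most $2f$ of its weights differ from $a$, each by at most $a$.
So its distribution after this round differs from the one produced by $F$ by at most $2f$ terms $\beta(1_i-1_{i+1})$ with $|\beta|\le am_j$.
Propagating these terms by $F$, and using $B\ge2$, we obtain an absolute constant $c$ such that
$$m_j\le\frac c{\sqrt{ajB}}+\frac{cf}B\sum_{i=1}^{j-1}\frac{m_i}{j-i}\,.$$
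Splitting the sum at $j/2$ shows that $\sum_{i<j}\frac1{\sqrt i\,(j-i)}\le\frac{5(1+\log j)}{\sqrt j}$.

Let $J=\lceil16c^2n^2/(aB)\rceil$.
If $C'$ is large enough, then $B\ge10cf(1+\log J)$, and induction gives $m_j\le2c/\sqrt{ajB}$ for all $j\le J$.
In particular $nm_J\le1/2$.
By the comparison at the end of Section~\ref{sec:path}, the killed particle survives $JB$ rounds with probability at most $1/2$, wherever it starts.

By~\eqref{eq:gaps}, the norm $\|\Delta(k)\|_1$ is therefore at least halved in each successive block of $JB=O(B+n^2/a)$ rounds.
Since $\delta(x(k))\le\|\Delta(k)\|_1$ and $\|\Delta(0)\|_1\le n$, the theorem follows.
\end{proof}

Theorem~\ref{thm:lower}, applied when $C^B\le n^{1/4}$, and Theorem~\ref{thm:rare} locate the transition.

\begin{cor}\label{cor:threshold}
Fix $a\le1/3$ and $a\le b\le\min(2a,1/2)$.
There are constants $c_1,c_2>0$ such that the $(a,b)$-algorithm in $\mathcal P(n,1,B)$ satisfies $\CT(1/2)\ge\exp(n^{1/4})$ if $B\le c_1\log n$, and $\CT(1/2)=O(n^2\log n)$ if $c_2\log n\le B\le n^2$.
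\end{cor}

\section{Conclusion and Future Work}

We have determined how far the exponential time bound of~\cite{CFN15} can be lowered for classical averaging algorithms in almost bidirectional networks.
With a common weight, constant self-weights, and $f\le n$ unidirectional links per round, the exponent drops to $O(\sqrt{fn})$.
It can drop no further, even on a fixed path where all but a small constant fraction of the rounds are free of faults.
These algorithms remain correct after an occasional link fault, but their polynomial time bound is lost.

Several questions remain open.
We do not know the constant in the exponent, even for $f=B=1$, nor the network size at which the slowdown becomes visible.
Our lower bound uses the geometry of the path, and it would be interesting to characterize the fixed topologies on which one link fault per round causes a superpolynomial slowdown.
Finally, Theorem~\ref{thm:lower} does not cover weights that are tuned to the position of each process, and we do not know whether such a tuning can restore polynomial time.

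\begin{thebibliography}{99}

\bibitem{ABGK}
G.~Amir, I.~Benjamini, O.~Gurel-Gurevich, and G.~Kozma.
Random walk in changing environment.
arXiv:1504.04870.

\bibitem{AKL08}
C.~Avin, M.~Kouck\'y, and Z.~Lotker.
How to explore a fast-changing world (cover time of a simple random walk on evolving graphs).
In \emph{Proc.\ ICALP}, 2008.

\bibitem{CB20}
B.~Charron-Bost.
Geometric bounds for convergence rates of averaging algorithms.
arXiv:2007.04837.

\bibitem{CFN15}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
Approximate consensus in highly dynamic networks: The role of averaging algorithms.
arXiv:1408.0620.

\bibitem{CFN16}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
Amortized averaging algorithms for approximate consensus.
arXiv:1512.04222.

\bibitem{Cha11}
B.~Chazelle.
The total $s$-energy of a multiagent system.
\emph{SIAM J.\ Control Optim.}, 49, 2011.

\bibitem{Ete20}
S.~R.~Etesami.
Maximizing convergence time in network averaging dynamics subject to edge removal.
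arXiv:2009.05208.

\bibitem{FZ09}
F.~Fagnani and S.~Zampieri.
Average consensus with packet drop communication.
\emph{SIAM J.\ Control Optim.}, 48, 2009.

\bibitem{FNS21}
M.~F\"ugger, T.~Nowak, and M.~Schwarz.
Tight bounds for asymptotic and approximate consensus.
arXiv:1705.02898.

\bibitem{KS91}
I.~Karatzas and S.~E.~Shreve.
\emph{Brownian Motion and Stochastic Calculus}.
Springer, second edition, 1991.

\bibitem{Nas58}
J.~Nash.
Continuity of solutions of parabolic and elliptic equations.
\emph{Amer.\ J.\ Math.}, 80, 1958.

\bibitem{NOOT09}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N.~Tsitsiklis.
On distributed averaging algorithms and quantization effects.
\emph{IEEE Trans.\ Automat.\ Control}, 54(11):2506--2517, 2009.

\bibitem{OT10}
A.~Olshevsky and J.~N.~Tsitsiklis.
A lower bound for distributed averaging algorithms.
arXiv:1003.5941.

\bibitem{OT13}
A.~Olshevsky and J.~N.~Tsitsiklis.
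Degree fluctuations and the convergence time of consensus algorithms.
arXiv:1104.0454.

\bibitem{Rei02}
P.~Reimann.
Brownian motors: noisy transport far from equilibrium.
\emph{Phys.\ Rep.}, 361, 2002.

\bibitem{SW89}
N.~Santoro and P.~Widmayer.
Time is not a healer.
In \emph{Proc.\ STACS}, 1989.

\bibitem{Sie76}
D.~Siegmund.
The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes.
\emph{Ann.\ Probab.}, 4, 1976.

\end{thebibliography}

\end{document}
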